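\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\DM}{\mathrm{DM}}
\newcommand{\Mp}{\mathrm{M}^p_\Gamma(\Omega;\mathrm{div})}
\newcommand{\Kp}{\mathbf{K}^p_\Gamma}
\newcommand{\Pc}{\mathcal{P}_c(\Omega)}
\newcommand{\Leb}{\mathcal{L}^N}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{The sharp sampling threshold for sets of measures with divergences}
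\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how far the recovery and stability theorems of Chisholm and Rautenberg, for vector measures with divergences and dominated total variation, extend when the bound is replaced by a smoothed sum of Dirac masses. Let $\alpha$ be a probability measure with compact support in a bounded open subset of $\R^N$, $N\ge2$. Let $\alpha_n$ be its kernel estimate from $n$ independent points, with a compactly supported kernel and bandwidth $h_n\to0$. For $1<p<\infty$ we prove that recovery sequences with divergences converging in $L^p$ exist, and the associated optimization problems are stable, almost surely for every $\alpha$ if and only if $nh_n^{N+1}\to\infty$. Necessity follows from one tree-shaped density that is H\"older continuous of every order below one. It applies to any approximation supported within distance $h_n$ of the sample. For radially non-increasing $C^1$ kernels, the worst-case expected error in recovering the mollified fields, in the divergence-measure norm, has exact order $\min\{1,(nh_n^{N+1})^{-1/2}\}$.
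\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

This paper has two aims, both concerning the sets
\[
\K(\alpha;X):=\{\mu\in X:|\mu|\le\alpha\}
\]
studied by Chisholm and Rautenberg \cite{CR}. Here $\alpha$ is a non-negative measure and $X$ is a space of vector measures with divergences. We wish (i) to extend their convergence results to bounds assembled from finitely many points, and (ii) to locate, by means of examples, the exact place where this extension stops.

In \cite{CR} the bound $\alpha$ is a structural constraint in a model of granular flow, and it may be singular. The difficult half of the convergence of $\K(\alpha_n;X)$ to $\K(\alpha;X)$, in the sense of Mosco \cite{Mosco}, is the \emph{backward} one: each $\mu\in\K(\alpha;X)$ must be approximated by elements of $\K(\alpha_n;X)$. This is achieved in \cite[Theorem 4.13]{CR} when $\alpha_n=g_n\alpha+\alpha_n^s$, with $\alpha_n^s\to0$ in norm, $g_n\to1$ uniformly, and $\nabla g_n\to0$ in a weighted integral sense. Stability of an optimization problem follows in \cite[Theorem 5.2]{CR}. These hypotheses exclude, for instance, all absolutely continuous approximations of a singular $\alpha\neq0$.

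We consider the kernel estimates
\begin{equation}\label{eq:kde}
\alpha_n:=\Big(\frac1{nh_n^N}\sum_{i=1}^n\rho\Big(\frac{\,\cdot\,-X_i}{h_n}\Big)\Big)\Leb ,
\end{equation}
where $X_1,X_2,\dots$ are independent points with law $\alpha$, the kernel $\rho$ is a bounded lower semicontinuous probability density supported in the unit ball, and $h_n\to0$. Let $N\ge2$ and $1<p<\infty$. Our main result, Theorem~\ref{thm:main}, states that the backward property with divergences converging in $L^p$, and the stability of the optimization problem, hold almost surely for every compactly supported probability measure $\alpha$ if and only if
\begin{equation}\label{eq:threshold}
nh_n^{N+1}\to\infty .
\end{equation}
The fields converge strictly, and in norm when they are absolutely continuous.

The exponent $N+1$ is not the one given by either of the two obvious approaches. For absolutely continuous $\alpha$, norm convergence of $\alpha_n$ is equivalent to $nh_n^N\to\infty$, by a theorem of Devroye \cite{Devroye}. On the other hand, where $\alpha$ has constant density and for $\rho\in C^1$, the mean square of $\nabla g_n$ is a constant multiple of $(nh_n^{N+2})^{-1}$. Thus the gradient hypothesis of \cite{CR} asks for one power of $h_n$ more than is needed, while norm convergence asks for one power too few.

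The lower bound (Theorem~\ref{thm:lower}) uses a single density that is H\"older continuous of every order $s<1$. It holds for every approximation supported within distance $h_n$ of the sample, including histograms and geometric graphs of that resolution. H\"older continuity cannot be improved to Lipschitz continuity, since for Lipschitz densities $nh_n^N/\log n\to\infty$ suffices (Theorem~\ref{thm:small}). A second example (Theorem~\ref{thm:wall}) shows that, when $nh_n^{N+1}\to0$, the estimate \eqref{eq:kde} can lose all the flux between two fixed balls. For radially non-increasing $C^1$ kernels we also find the optimal worst-case rate in the divergence-measure norm (Theorem~\ref{thm:rate}).

The theory of measures with divergences is due to Chen and Frid \cite{CF} and \v{S}ilhav\'y \cite{Sil}; see \cite{CIT} for recent developments. Stability of weighted total variation problems under uniform convergence of weights bounded away from zero is discussed in \cite{PPRV}. For sampled data, the closest results concern the graph total variation. Garc\'ia Trillos and Slep\v{c}ev \cite{GTS} proved its $\Gamma$-convergence for bandwidths of order $n^{-1/N}$, up to logarithms; see also \cite{CCS,GTMT}. These works assume a density bounded above and away from zero. Under such bounds, \eqref{eq:threshold} appears in \cite{MLH} as a sufficient condition for the convergence of the normalized cut along one fixed hyperplane. We know of no earlier threshold valid for arbitrary $\alpha$.

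Several ideas are borrowed. Absorbing sampling errors by a small multiplicative loss of capacity is familiar from Karger's work on graphs \cite{Karger}. Our examples develop the trees of \cite[Section 3.2]{CR} and the dyadic irrigation trees of branched transport \cite{Xia}. That the divergence of a H\"older field need not vanish on its zero set belongs to the circle of Alberti's theorem; see \cite{Alberti,AMM}. The splitting into cones in Lemma~\ref{lem:cones} is in the spirit of Stone \cite{Stone}.

Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:trees} constructs the two tree measures. Section~\ref{sec:conv} contains the forward and backward results, the lower bounds, the rate, and an extension to bounds that reach the boundary. The optimization problem is treated in Section~\ref{sec:opt}.

\subsection{Formal motivation}
The following count is only heuristic. A cell of side $h$ on which the bound has mass $m$ can transmit a flux of order $m/h$. The sample misses cells of mass about $1/n$, and there can be $h^{-N}$ of these. Their total mass is $(nh^N)^{-1}$, and this is what the norm detects. Their total capacity, however, is $(nh^{N+1})^{-1}$. A tree that irrigates a cube has mass about $h^{N+1}$ in a typical cell, and all its flux must pass through such cells. It should therefore be extremal.

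\section{Notation and Preliminaries}\label{sec:prelim}

Throughout, $N\ge2$, $\Omega\subset\R^N$ is bounded, open and non-empty, $\Gamma\subset\partial\Omega$, and $1\le p<\infty$. We fix a closed cube $Q_0=[0,\ell_0]^N\subset\Omega$, after a translation if necessary. The set of probability measures with compact support in $\Omega$ is $\Pc$. Total mass one is only a normalization, since $\K(c\alpha;X)=c\K(\alpha;X)$. Functions are identified with the measures they define, and $|F|$ is the Lebesgue measure of a set $F$. The letters $c,C$ denote positive constants that never depend on $n$ or $h$.

As in \cite{CR}, $\DM(\Omega)$ is the space of finite $\R^N$-valued measures whose divergence is a finite measure, with norm $|\mu|(\Omega)+|\dv\mu|(\Omega)$. The space $\mathrm M^p(\Omega;\mathrm{div})$ consists of those with $\dv\mu\in L^p(\Omega)$, with norm $|\mu|(\Omega)+\|\dv\mu\|_{L^p}$. For $\Gamma\ne\emptyset$, the subspaces $\DM_\Gamma(\Omega)$ and $\Mp$ are defined by
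\begin{equation}\label{eq:bc}
\int_\Omega\nabla\phi\cdot\mathrm d\mu+\int_\Omega\phi\dd\dv\mu=0
\end{equation}
for all $\phi\in C^1(\Omega)\cap C(\overline\Omega)$ that have bounded gradient and vanish on $\Sigma:=\overline{\partial\Omega\setminus\Gamma}$. No condition is imposed if $\Gamma=\emptyset$. Fields with compact support in $\Omega$ satisfy \eqref{eq:bc} automatically. We write $\Kp(\alpha):=\K(\alpha;\Mp)$.

Measures converge \emph{weakly} if they converge against $C_c(\Omega)$, and \emph{narrowly} if they converge against $C_b(\Omega)$. They converge \emph{strictly} if $\mu_n\to\mu$ weakly and $|\mu_n|(\Omega)\to|\mu|(\Omega)$. In the last case both $\mu_n\to\mu$ and $|\mu_n|\to|\mu|$ narrowly; see \cite[Section 1.4]{AFP}.

\begin{definition}
Let $X$ be $\DM_\Gamma(\Omega)$ or $\Mp$. A \emph{recovery sequence} for $\mu\in\K(\alpha;X)$ is a sequence $\mu_n\in\K(\alpha_n;X)$ converging strictly to $\mu$ such that $\dv\mu_n\to\dv\mu$ strictly in the first case, and in $L^p(\Omega)$ in the second.
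\end{definition}

Norm convergence of the fields cannot be required in general, because $\mu$ may be singular while the bounds \eqref{eq:kde} are not.

The kernel $\rho\ge0$ is bounded and lower semicontinuous, vanishes outside the unit ball $B_1$, and has integral one. For any function $\sigma$ we put $\sigma_h:=h^{-N}\sigma(\cdot/h)$. We always assume $0<h_n\le1$ and $h_n\to0$, and write
\[
\hat\alpha_n:=\frac1n\sum_{i=1}^n\delta_{X_i},\qquad \lambda_n:=nh_n^{N+1}.
\]
Unless stated otherwise, $\alpha_n$ is the restriction of $\rho_{h_n}*\hat\alpha_n$ to $\Omega$, as in \eqref{eq:kde}. For $\alpha\in\Pc$ and large $n$ the restriction removes nothing.

We need two concentration inequalities. If $Y_1,\dots,Y_n$ are independent copies of a variable $Y$ with $0\le Y\le K$, then
\begin{equation}\label{eq:tail}
\Pr\Big(\frac1n\sum_iY_i<(1-t)\E Y\Big)\le\exp\Big(-\frac{t^2n\,\E Y}{2K}\Big),\qquad 0<t<1.
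\end{equation}
This follows from Markov's inequality and $\E e^{-sY}\le\exp(-s\E Y+s^2K\E Y/2)$, with $s=t/K$. Second, suppose that a function $F$ of $n$ independent variables changes by at most $D$ when one variable is changed. Then McDiarmid's inequality \cite{McD} gives
\begin{equation}\label{eq:mcd}
\Pr(|F-\E F|>s)\le2\exp\big(-2s^2/(nD^2)\big).
\end{equation}

\section{Measures with Divergences on Trees}\label{sec:trees}

For a rectifiable oriented path $\gamma$ from $x$ to $y$, let $[\gamma]$ be the vector measure given by its unit tangent times arc length. Then $\dv[\gamma]=\delta_x-\delta_y$. We write $[x,y]$ when $\gamma$ is a segment.

\subsection{A thickened tree}

The first example can carry every small bounded divergence of mean zero, although most balls of radius $h$ have mass $O(h^{N+1})$.

\begin{proposition}\label{prop:tree}
For every $\eta\in(0,1)$ there are a probability measure $\alpha=a\Leb$ supported in $Q_0$ and constants $c_0,C>0$ with the following properties.
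\begin{itemize}
\item[(i)] $a\in C^{0,s}(\R^N)$ for every $s<1$, and $Z:=\{x\in Q_0:a(x)=0\}$ satisfies $|Z|\ge(1-\eta)|Q_0|$.
\item[(ii)] If $f$ vanishes outside $Q_0$, $\int f=0$ and $\|f\|_\infty\le c_0$, then $f=\dv\mu_f$ for some $\mu_f\in\Kp(\alpha)$.
\item[(iii)] For $M\ge1$ and $h>0$ there are sets $H_{M,h}$ with $\limsup_{h\to0}|H_{M,h}|\le CM^{1-N}$ and
\[
\alpha(\overline B(x,h))\le C(Mh)^{N+1}\qquad\text{for all }x\in Z\setminus H_{M,h}.
\]
\end{itemize}
\end{proposition}

\begin{proof}
Let $\mathcal Q_k$ be the family of dyadic subcubes of $Q_0$ of side $\ell_k=2^{-k}\ell_0$, and let $c_Q$ be the center of $Q$. For $Q\in\mathcal Q_k$ with $k\ge1$, let $Q^*$ be its parent and $L_Q$ the segment from $c_{Q^*}$ to $c_Q$. Given $0<\varepsilon\le1/16$, put $r_k:=\varepsilon(k+1)^{-2}\ell_k$, so that $r_k\le r_{k-1}\le8r_k$. Define
\[
a_Q:=r_k^{1-N}\Big(2-\frac{\dist(\cdot,L_Q)}{r_{k-1}}\Big)_+,\qquad a_k:=\sum_{Q\in\mathcal Q_k}|Q|a_Q .
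\]
The tube $U_Q:=\{a_Q>0\}$ lies in $Q^*$. With constants depending only on $N$,
\begin{equation}\label{eq:tube}
|U_Q|\le C\ell_kr_k^{N-1},\qquad \int a_Q\le C\ell_k .
\end{equation}
Hence $\sum_{k\ge1}a_k$ is integrable, and we let $a$ be its multiple with integral one. The tubes have total measure at most $C|Q_0|\sum_k(r_k/\ell_k)^{N-1}\le C\varepsilon^{N-1}|Q_0|$. Fix $\varepsilon$ so that this is at most $\eta|Q_0|$. From now on, constants may depend on $\varepsilon$ and $\ell_0$.

At most $2^N$ tubes of one generation overlap. Therefore $\|a_k\|_\infty\le C2^{-k}(k+1)^{2N}$ and $\mathrm{Lip}(a_k)\le C(k+1)^{2N}$. By interpolation, the $C^{0,s}$ norm of $a_k$ is at most $C2^{-k(1-s)}(k+1)^{2N}$, and (i) follows.

For (ii), consider the average of segments
\[
v_Q:=\frac1{|B_1|}\int_{B_1}[\,c_{Q^*}+r_{k-1}z,\;c_Q+r_kz\,]\dd z .
\]
Then $\dv v_Q=u_{Q^*}-u_Q$, where $u_Q$ is the uniform probability on $B(c_Q,r_k)$. Put $c(s)=(1-s)c_{Q^*}+sc_Q$ and $r(s)=(1-s)r_{k-1}+sr_k$. The segments have length at most $C\ell_k$, so $|v_Q|$ has a density bounded by
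\[
C\ell_k\int_0^1r(s)^{-N}\one_{\{|x-c(s)|<r(s)\}}\dd s\le Cr_k^{1-N}\one_{\{\dist(x,L_Q)<r_{k-1}\}}\le Ca_Q(x).
\]
Here we used that the relevant values of $s$ lie in an interval of length $Cr_k/\ell_k$. Consequently the series
\[
\mu_f:=-\sum_{k\ge1}\sum_{Q\in\mathcal Q_k}\Big(\int_Qf\Big)v_Q
\]
converges in norm, and $|\mu_f|\le C\|f\|_\infty\,\alpha$. Since $\int f=0$, the divergence of the sum over $k\le K$ telescopes to $\sum_{Q\in\mathcal Q_K}(\int_Qf)u_Q$. This converges weakly to $f$, which proves (ii).

For (iii), let $H_{M,h}$ be the set of $x\in Z$ within distance $h$ of a tube of some generation $k$ with $\ell_k>Mh$. Fix $K$. Since $Z$ is disjoint from the tubes, the generations $k\le K$ contribute finitely many shells of thickness $h$, whose measure tends to zero with $h$. The remaining generations contribute at most
\[
C\sum_{k>K,\ \ell_k>Mh}\Big(\frac{r_k+h}{\ell_k}\Big)^{N-1}\le C\sum_{k>K}(k+1)^{-2}+CM^{1-N}.
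\]
Letting $h\to0$ and then $K\to\infty$ gives the bound on $|H_{M,h}|$. If $x\in Z\setminus H_{M,h}$, then $\overline B(x,h)$ meets only tubes with $\ell_k\le Mh$, and their cubes lie in $B(x,CMh)$. By \eqref{eq:tube},
\[
\alpha(\overline B(x,h))\le C(Mh)^N\sum_{\ell_k\le Mh}\ell_k\le C(Mh)^{N+1}.\qedhere
\]
\end{proof}

\subsection{Two trees sharing their leaves}

In the second example, a flux runs along one tree from its root to its leaves. It then returns along another tree that has the same leaves but no common branch. In this subsection $\ell_k:=3^{-k}\ell_0$.

\begin{proposition}\label{prop:two}
There are disjoint closed balls $B^\pm\subset\Omega$ with centers $x^\pm$, a measure $\alpha=\sum_{k\ge0}\alpha^k\in\Pc$ with $\alpha^k\geq0$, and a field $\mu\in\K(\alpha;\DM_\Gamma(\Omega))$ such that:
\begin{itemize}
\item[(i)] $\dv\mu=c_0(\delta_{x^+}-\delta_{x^-})$ with $c_0>0$;
\item[(ii)] $\alpha^k(\Omega)\le C\ell_k$, and $\alpha^k(\overline B(x,s))\le C\ell_k(s+\ell_k)^N$ for all $x$ and $s$;
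\item[(iii)] for all large $K$ there are compact sets $S_K^\pm\supset B^\pm$ with $\dist(S_K^+,S_K^-)\ge\ell_K/6$ whose union carries $\alpha^0,\dots,\alpha^K$.
\end{itemize}
\end{proposition}

\begin{proof}
The sets $\Lambda_k^+:=\ell_k\mathbb Z$ and $\Lambda_k^-:=\ell_k(\mathbb Z+\frac12)$ increase with $k$. For almost every $z\in Q_1:=(\ell_0/5,3\ell_0/10)^N$, let $P_k^\pm z$ be the nearest point of $(\Lambda_k^\pm)^N$. The points $x^\pm:=P_0^\pm z$ do not depend on $z$, and each coordinate of $P_{k+1}^\pm z-P_k^\pm z$ is $0$ or $\pm\ell_k/3$. Let $\gamma^\pm_{z,k}$ be the path from $P_k^\pm z$ to $P_{k+1}^\pm z$ that changes the coordinates one at a time, in the order $1,\dots,N$. Define
\[
\alpha^k:=\frac{c_0}{|Q_1|}\int_{Q_1}\big(|[\gamma_{z,k}^+]|+|[\gamma_{z,k}^-]|\big)\dd z,\qquad
\mu:=\frac{c_0}{|Q_1|}\sum_{k\ge0}\int_{Q_1}\big([\gamma_{z,k}^+]-[\gamma_{z,k}^-]\big)\dd z,
\]
where $c_0$ makes $\alpha$ a probability. For each sign the paths concatenate to a path from $x^\pm$ to $z$, which gives (i). The path $\gamma^\pm_{z,k}$ has length at most $C\ell_k$ and stays within $C\ell_k$ of $z$, which gives (ii).

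We claim that paths of opposite signs and generations $j\le k$ are at distance at least $\ell_k/6$. Every coordinate of a point on $\gamma^\pm_{z,k}$ is within $\ell_k/3$ of $\Lambda_k^\pm$, and hence at distance at least $\ell_k/6$ from $\Lambda_k^\mp$. If $j<k$, every point of $\gamma^\mp_{z',j}$ has a coordinate in $\Lambda^\mp_{j+1}\subset\Lambda_k^\mp$, and the claim follows.

Now let $j=k$. A point of $\gamma^\pm_{z,k}$ has either its last coordinate in $\Lambda_k^\pm$ or its first coordinate in $\Lambda_{k+1}^\pm$. If one of the two points under comparison is of the first kind, we argue as before. If both are of the second kind, their first coordinates differ by at least $\ell_{k+1}/2=\ell_k/6$. This proves the claim.

Finally, $x^+=0$ and $x^-=(\ell_0/2,\dots,\ell_0/2)$. All coordinates on the negative paths are at least $\ell_0/30$, and all those on the positive paths are at most $\ell_0/2-\ell_0/30$. So small balls $B^\pm$ are at positive distance from the tree of the opposite sign. Let $S_K^\pm$ be the union of $B^\pm$ and the finitely many paths of that sign with $k\le K$.
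\end{proof}

\section{Sampled Bounds and Convergence}\label{sec:conv}

\subsection{Forward results}

The forward direction places no restriction on the bandwidth. Almost surely $\hat\alpha_n\to\alpha$ narrowly, by Varadarajan's theorem \cite[Theorem 11.4.1]{Dudley}. Since $h_n\to0$, the same holds for $\alpha_n$. The following variant of \cite[Corollary 4.6]{CR} then applies.

\begin{lemma}\label{lem:forward}
Let $p>1$, and let $\alpha_n\to\alpha$ narrowly be any finite non-negative measures on $\Omega$. If $\mu_n\in\Kp(\alpha_n)$ and $\dv\mu_n$ is bounded in $L^p$, then a subsequence converges narrowly to some $\mu\in\Kp(\alpha)$, with $\dv\mu_n\rightharpoonup\dv\mu$ in $L^p$.
\end{lemma}

\begin{proof}
The sequence $\{\alpha_n\}$ is bounded and tight, and hence so is $\{|\mu_n|\}$. Prokhorov's theorem and the reflexivity of $L^p$ provide a subsequence along which both $\mu_n$ and $\dv\mu_n$ converge. The inequality $|\mu|\le\alpha$ is \cite[Lemma 4.3]{CR}. The definition of the divergence and \eqref{eq:bc} pass to the limit.
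\end{proof}

\subsection{Backward results}

We mollify $\mu$ with a kernel slightly smaller than $\rho$, and cut the result off where the perturbed bound is deficient. The first lemma creates the room needed for the cutoff.

\begin{lemma}\label{lem:kernels}
For each $t\in(0,1/4]$ there are $\sigma\in C_c^\infty(B_1)$ with $\sigma\ge0$, a Borel function $\kappa\ge0$, and $\delta,C>0$, such that $1-3t\le\int\sigma\le1$, $|\nabla\sigma|\le C\kappa$, and
\begin{equation}\label{eq:kernels}
\sigma(z+y)\le(1-t)\kappa(z),\qquad\kappa(z)\le\rho(z+y)\qquad\text{for all }z\in\R^N,\ |y|\le\delta .
\end{equation}
\end{lemma}

\begin{proof}
Since $\rho$ is lower semicontinuous, there is $\sigma_0\in C_c^\infty(\{\rho>0\})$ with $0\le\sigma_0\le\rho$ and $\int\sigma_0\ge1-t$. Put $\sigma_1=(1-t)\sigma_0$. The lower semicontinuous function $\rho-\sigma_1$ is positive on $\supp\sigma_0$. Hence it exceeds some $2\gamma>0$ on a closed $2\delta$-neighborhood of that set. Decrease $\delta$ so that $\sigma_1$ varies by at most $\gamma$ over distances up to $\delta$. Take $\kappa=\sigma_1+\gamma$ on the closed $\delta$-neighborhood of $\supp\sigma_0$, $\kappa=0$ elsewhere, and $\sigma=(1-t)\sigma_1$.
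\end{proof}

We fix one such choice for each $t$. For finite non-negative measures $\alpha,\nu$ on $\R^N$ with compact support, define the \emph{deficit}
\[
d_t(\alpha,\nu,h):=h^{-1}(\kappa_h*\alpha)\,\one_{\{\kappa_h*\nu<(1-t)\kappa_h*\alpha\}} .
\]

\begin{lemma}\label{lem:cutoff}
For $0<h\le1$ there is a Lipschitz function $g:\R^N\to[0,1]$ with the following property. If $\mu$ is any vector measure with $|\mu|\le\alpha$, then $v:=\sigma_h*\mu$ and $w:=gv$ satisfy
\[
|w|\le\rho_h*\nu,\qquad|w-v|+|\dv w-\dv v|\le C_t\,d_t(\alpha,\nu,h)\quad\text{a.e.},
\]
where $C_t$ depends only on $t$ and $\rho$.
\end{lemma}

\begin{proof}
Let $S:=\{\rho_h*\nu<\sigma_h*\alpha\}$ and $g:=\min\{1,\dist(\cdot,S)/(\delta h)\}$, with $g=1$ if $S$ is empty. Since $g=0$ on $S$ and $|v|\le\sigma_h*\alpha$, the first inequality holds.

On $\{g=1\}$ we have $w=v$ and $\dv w=\dv v$ almost everywhere. If $g(x)<1$, there is $x'\in S$ with $|x-x'|<\delta h$, and \eqref{eq:kernels} gives
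\[
\kappa_h*\nu(x)\le\rho_h*\nu(x')<\sigma_h*\alpha(x')\le(1-t)\kappa_h*\alpha(x).
\]
Thus $d_t=h^{-1}\kappa_h*\alpha$ on $\{g<1\}$. It remains to note that $|v|\le\kappa_h*\alpha$, that $|\dv v|\le Ch^{-1}\kappa_h*\alpha$, and that $|\nabla g|\le(\delta h)^{-1}$.
\end{proof}

This yields a deterministic backward theorem. Its hypothesis is one-sided and involves no derivative of the perturbation.

\begin{theorem}\label{thm:det}
Let $\alpha\in\Pc$. Let $\nu_n$ be finite non-negative measures supported in a fixed compact subset of $\Omega$, and take $\rho_{h_n}*\nu_n$ as the bound $\alpha_n$. Suppose that
\[
\|d_t(\alpha,\nu_n,h_n)\|_{L^p}\to0\qquad\text{for }t=\tfrac14,\tfrac15,\dots
\]
Then, for $X=\DM_\Gamma(\Omega)$ and for $X=\Mp$, every $\mu\in\K(\alpha;X)$ has a recovery sequence. If $X=\Mp$ and $\mu\ll\Leb$, the sequence converges in the norm of $X$.
\end{theorem}

\begin{proof}
Choose $t_n\to0$ so slowly that $C_{t_n}\|d_{t_n}(\alpha,\nu_n,h_n)\|_{L^p}\to0$. Let $\sigma^n$ be the corresponding kernel $\sigma$, rescaled by $h_n$. Let $v_n=\sigma^n*\mu$ and $\mu_n=g\,v_n$ be as in Lemma~\ref{lem:cutoff}. For large $n$ the field $\mu_n$ is Lipschitz with compact support in $\Omega$, so $\mu_n\in\K(\alpha_n;X)$. Both $\mu_n-v_n$ and its divergence tend to zero in $L^p(\Omega)$, and hence in $L^1(\Omega)$.

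The kernels $\sigma^n$ are non-negative, are supported in $B_{h_n}$, and have mass tending to one. Therefore $v_n\to\mu$ and $\dv v_n=\sigma^n*\dv\mu\to\dv\mu$ strictly. The first convergence is in $L^1$ if $\mu\ll\Leb$, and the second is in $L^p$ if $\dv\mu\in L^p$.
\end{proof}

\begin{remark}
For $p=1$ we have $\|d_t\|_{L^1}\le|\nu_n-\alpha|(\Omega)/(th_n)$. So in $\DM_\Gamma(\Omega)$, any perturbation of norm $o(h_n)$ is repaired by smoothing at scale $h_n$. One cannot replace $o(h_n)$ by $O(h_n)$: deleting a slab of width $3h_n$ from the uniform measure on $Q_0$ blocks all flux across it. The sampling error is typically much larger than $h_n$ in norm. It is the one-sided form of the deficit that makes the next lemma possible.
\end{remark}

\begin{lemma}\label{lem:deficit}
Fix $t$. For each $n$, let $\nu_n$ be the empirical measure of $n$ independent points with law $\pi_n$, where all $\pi_n$ are supported in one ball. If $\lambda_n\to\infty$, then $\|d_t(\pi_n,\nu_n,h_n)\|_{L^p}\to0$ almost surely.
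\end{lemma}

\begin{proof}
Write $h=h_n$, $\lambda=\lambda_n$, $A=\kappa_h*\pi_n$, and let $d$ be the deficit. We may assume $\lambda\ge1$. The function $A$ is deterministic and vanishes outside a fixed ball. Apply \eqref{eq:tail} to $Y=\kappa_h(x-X)$, where $X$ has law $\pi_n$. This gives
\begin{equation}\label{eq:pointwise}
\Pr(d(x)\ne0)\le e^{-2cnh^NA(x)}
\end{equation}
for some $c>0$ depending on $t$ and $\rho$. Since $A/h=nh^NA/\lambda$, it follows that
\[
\E\,d(x)^p\le C\lambda^{-p}e^{-cnh^NA(x)} .
\]
Let $\tau:=2\log n/(cnh^N)$, and split $\int d^p=F_n+G_n$ into the integrals over $\{A\le\tau\}$ and $\{A>\tau\}$. Then $\E G_n\le Cn^{-2}$, so $G_n\to0$ almost surely. Also $\E F_n\le C\lambda^{-p}\to0$.

Moving one sample point changes $d$ only on two balls of radius $h$. Hence it changes $F_n$ by at most $D=Ch^N(\tau/h)^p=Ch^N(\log n/\lambda)^p$. As $N-1\ge(N+1)/3$, $h\le1$ and $\lambda\ge1$,
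\[
nD^2=Ch^{N-1}\lambda^{1-2p}(\log n)^{2p}\le C\Big(\frac{h^{N+1}}{\lambda}\Big)^{1/3}(\log n)^{2p}=Cn^{-1/3}(\log n)^{2p}.
\]
By \eqref{eq:mcd} and the Borel--Cantelli lemma, $F_n-\E F_n\to0$ almost surely.
\end{proof}

Applying the lemma with $\pi_n=\alpha$ for $t=\frac14,\frac15,\dots$, we obtain the sufficiency of \eqref{eq:threshold}.

\begin{theorem}\label{thm:upper}
Let $\alpha\in\Pc$ and $\lambda_n\to\infty$. Then, almost surely, all conclusions of Theorem~\ref{thm:det} hold for the sampled bounds \eqref{eq:kde}. The exceptional event does not depend on $\mu$.
\end{theorem}

\subsection{Lower bounds}

We now show that \eqref{eq:threshold} cannot be weakened. Put $V_n:=\bigcup_{i\le n}\overline B(X_i,h_n)$.

\begin{theorem}\label{thm:lower}
Let $\alpha$, $Z$ and $f$ be as in Proposition~\ref{prop:tree}, and assume that $f$ does not vanish almost everywhere on $Z$. Suppose that $\lambda_n\to\lambda<\infty$ along a subsequence. Then there is a number $c>0$ such that, almost surely,
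\begin{equation}\label{eq:lower}
\liminf_n\ \inf\Big\{\int_\Omega|\dv w-f|^p\dd x:\ w\in\mathrm M^p(\Omega;\mathrm{div}),\ \supp w\subset V_n\Big\}\ge c
\end{equation}
along that subsequence. If $\lambda=0$, one can take $c=\int_Z|f|^p$. In particular, $\mu_f$ has no recovery sequence in $\Mp$ for any choice of bounds supported in $V_n$.
\end{theorem}

\begin{proof}
We work along the subsequence. Let $F\subset Z$ be a Borel set and $M\ge1$. By Proposition~\ref{prop:tree}(iii), for large $n$ and $x\in F\setminus H_{M,h_n}$,
\[
\Pr(x\notin V_n)=\big(1-\alpha(\overline B(x,h_n))\big)^n\ge\big(1-C(Mh_n)^{N+1}\big)^n\to e^{-C\lambda M^{N+1}} .
\]
Moving one point changes $|F\setminus V_n|$ by at most $Ch_n^N$. Since $\lambda_n$ is bounded,
\[
nh_n^{2N}=\lambda_n^{2N/(N+1)}n^{-(N-1)/(N+1)}\le Cn^{-1/3}.
\]
Fubini's theorem, \eqref{eq:mcd} and the Borel--Cantelli lemma now give, almost surely,
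\begin{equation}\label{eq:uncovered}
\liminf_n|F\setminus V_n|\ge\big(|F|-CM^{1-N}\big)e^{-C\lambda M^{N+1}} .
\end{equation}

A field supported in $V_n$ has zero divergence on the open set $\Omega\setminus V_n$. So the infimum in \eqref{eq:lower} is at least $\int_{Z\setminus V_n}|f|^p$. Choose $s>0$ such that $F=Z\cap\{|f|>s\}$ has positive measure, and then $M$ so large that the right side of \eqref{eq:uncovered} is positive. This proves \eqref{eq:lower}. If $\lambda=0$, take $F=Z$ and let $M\to\infty$ through the integers to obtain $|Z\cap V_n|\to0$.
\end{proof}

In this example the sample fails to cover the sources and sinks. In the next one they are well covered, and it is the transport between them that fails. Moreover, the divergence is only asked to converge strictly.

\begin{theorem}\label{thm:wall}
Let $\alpha,\mu,B^\pm$ be as in Proposition~\ref{prop:two}. For all large $n$ there are random variables $R_n\ge0$ with $\E R_n\le C\lambda_n$ such that
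\begin{equation}\label{eq:wall}
\dv w(B^+)\le R_n+|\dv w|\big(\Omega\setminus(B^+\cup B^-)\big)\qquad\text{for all }w\in\K(\alpha_n;\DM(\Omega)).
\end{equation}
If $\liminf\lambda_n=0$, then almost surely $\mu$ has no recovery sequence in $\DM_\Gamma(\Omega)$.
\end{theorem}

\begin{proof}
Write $h=h_n$, and choose $K$ with $\ell_{K+1}<60h\le\ell_K$, where $\ell_k=3^{-k}\ell_0$. Then $S^\pm:=S_K^\pm$ are at distance at least $10h$. Call a sample point \emph{fine} if it lies outside $S^+\cup S^-$. By Proposition~\ref{prop:two}(ii) and (iii), the restriction of $\alpha$ to the complement of $S^+\cup S^-$ has mass at most $Ch$. It gives mass at most $Ch^{N+1}$ to every closed ball of radius $3h$.

Call a fine point \emph{crowded} if another fine point lies within distance $3h$ of it. The expected number of crowded points is at most $Cn^2h^{N+2}$. Let $R_n$ be their number divided by $nh$, so that $\E R_n\le C\lambda_n$.

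Let $W$ be the union of $\{\dist(\cdot,S^+)\le h\}$ and of the balls $\overline B(X_i,h)$ for which $X_i$ is fine and $\dist(X_i,S^+)\le3h$. Put
\[
\phi:=\big(1-\dist(\cdot,W)/h\big)_+ .
\]
Then $\phi=1$ on $B^+$. Also $\phi=0$ wherever $\dist(\cdot,S^+)\ge5h$, and in particular on $B^-$.

We claim that $\phi$ is constant on $B(X_i,h)$ unless $X_i$ is crowded. If $\dist(X_i,S^+)\le3h$, the ball lies in $W$. If $X_i\in S^-$, then $\phi$ vanishes on the ball. Any other point that is not crowded is at distance more than $2h$ from $W$, so again $\phi$ vanishes on the ball. Hence $\int|\nabla\phi|\dd\alpha_n\le R_n$.

Every $w\in\K(\alpha_n;\DM(\Omega))$ is a bounded function with compact support in $\Omega$. Mollifying $\phi$, we therefore get
\[
\int\phi\dd\dv w=-\int\nabla\phi\cdot w\dd x\le R_n ,
\]
which gives \eqref{eq:wall}. For a recovery sequence, the left side of \eqref{eq:wall} would tend to $c_0$ and the last term to zero. Thus $\liminf R_n\ge c_0$. But if $\liminf\lambda_n=0$, Fatou's lemma gives $\liminf R_n=0$ almost surely.
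\end{proof}

\subsection{The optimal rate}

In this subsection $\rho$ is also of class $C^1$, radial, and radially non-increasing. For a probability measure $\alpha$ on $Q_0$ and a bandwidth $h$, let $\alpha_n=\rho_h*\hat\alpha_n$ and
\[
e_{n,h}(\alpha):=\sup_{\substack{\mu\in\K(\alpha;\DM(\Omega))\\ \|\mu\|_{\DM}\le1}}\ \inf_{w\in\K(\alpha_n;\DM(\Omega))}\|w-\rho_h*\mu\|_{\DM}.
\]
Since $\rho_h*\mu$ is admissible for the bound $\rho_h*\alpha$, this quantity isolates the loss caused by sampling. By weak compactness it is a lower semicontinuous, hence measurable, function of the sample.

\begin{theorem}\label{thm:rate}
There are $c,C,h_0>0$, depending only on $\rho$, $Q_0$ and $\Omega$, such that for all $n\ge1$ and $0<h\le h_0$,
\[
c\min\big\{1,(nh^{N+1})^{-1/2}\big\}\le\sup_\alpha\E\,e_{n,h}(\alpha)\le C\min\big\{1,(nh^{N+1})^{-1/2}\big\}.
\]
The supremum is over all probability measures on $Q_0$.
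\end{theorem}

The cutoff of Lemma~\ref{lem:cutoff} is too crude for this rate, and we shall divide by $b:=\rho_h*\alpha$ instead. The difficulty is that $G:=|\nabla\rho_h|*\alpha$ is not bounded by $Cb/h$ near the edge of the kernel. An integrated substitute is enough.

\begin{lemma}\label{lem:cones}
For $0<h\le1$ and $u>0$ we have $\int_{\{b\le u\}}G\dd x\le Cu/h$, with $C$ independent of $\alpha$. Consequently, if $\Phi\in C^1(0,\infty)$ is non-negative, non-increasing and integrable, then
\[
\int_{\{b>0\}}G\,\Phi(b)\dd x\le\frac Ch\int_0^\infty\Phi(u)\dd u .
\]
\end{lemma}

\begin{proof}
Choose $\delta>0$ with $\rho\ge\rho(0)/2$ on $\{|z|_\infty\le3\delta\}$. The support of $G$ is covered by $Ch^{-N}$ cubes $P=\{|x-x_0|_\infty\le\delta h\}$. It suffices to bound the integral over $P\cap\{b\le u\}$ by $Cuh^{N-1}$.

Partition $\R^N$ into $Y_0=\{|y-x_0|_\infty\le2\delta h\}$ and $2N$ Borel sets $Y_e$, $e=\pm e_1,\dots,\pm e_N$, on which $(y-x_0)\cdot e=|y-x_0|_\infty>2\delta h$. Let $b_0,G_0$ and $b_e,G_e$ be defined by the restrictions of $\alpha$ to these sets. On $P$ we have $G_0\le Cb_0/h$, which gives the desired bound for $G_0$.

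For $x\in P$ and $y\in Y_e$ we have $(y-x)\cdot e\ge|y-x|/(3\sqrt N)$. The vector $\nabla\rho_h(x-y)$ is a non-negative multiple of $y-x$, so $G_e\le3\sqrt N\,\partial_eb_e$ on $P$. In particular, $b_e$ is non-negative and non-decreasing along the segments of $P$ with direction $e$. Integrating along them,
\[
\int_{P\cap\{b\le u\}}G_e\le3\sqrt N\int_{P\cap\{b_e\le u\}}\partial_eb_e\le3\sqrt N\,(2\delta h)^{N-1}u .
\]
For the last assertion, write $\Phi(b)=\int_0^\infty\one_{\{b\le u\}}|\Phi'(u)|\dd u$ and use $\int u|\Phi'(u)|\dd u=\int\Phi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Put $m=nh^N$ and $\lambda=nh^{N+1}$. We take $h_0\le\min\{1,\ell_0/8\}$ smaller than $\dist(Q_0,\partial\Omega)$.

\emph{Upper bound.} The choice $w=0$ gives $e_{n,h}\le1$, so assume $\lambda>1$ and put $t=\lambda^{-1/2}$. Let $\hat b=\rho_h*\hat\alpha_n$ and $v=\rho_h*\mu$, so that $|v|\le b$ and $|\dv v|,|\nabla b|\le G$. Define
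\[
w:=\min\{1-t,\hat b/b\}\,v\quad\text{on }\{b>0\},\qquad w:=0\quad\text{elsewhere}.
\]
Then $|w|\le\hat b$. The map $(b,\hat b,v)\mapsto w$ is Lipschitz on the convex cone $\{|v|\le b,\ \hat b\ge0\}$, so $w$ is a Lipschitz field.

Outside $E:=\{\hat b<(1-t)b\}$ we have $w=(1-t)v$, and the divergences of these two fields agree almost everywhere there. On $E$ we have $b\nabla(\hat b/b)=\nabla\hat b-\nabla b+(1-\hat b/b)\nabla b$. Therefore
\begin{equation}\label{eq:ratebound}
e_{n,h}(\alpha)\le t+\int_E\Big((b-\hat b)+|\nabla\hat b-\nabla b|+2\,\frac{b-\hat b}{b}\,G\Big)\dd x .
\end{equation}
At a point $x$ with $b(x)>0$, inequality \eqref{eq:tail} and independence give
\[
\Pr(x\in E)\le e^{-2ct^2mb},\qquad\E|\hat b-b|^2\le\frac{Cb}{m},\qquad\E|\nabla\hat b-\nabla b|^2\le\frac{CG}{\lambda}.
\]
By the Cauchy--Schwarz and Young inequalities,
\begin{align*}
\E\big[(b-\hat b)\one_E\big]&\le C(b/m)^{1/2}e^{-ct^2mb}\le\frac{C}{tm}\le\frac{C}{t\lambda},\\
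\E\big[|\nabla\hat b-\nabla b|\one_E\big]&\le C(G/\lambda)^{1/2}e^{-ct^2mb}\le\frac C{t\lambda}+tGe^{-ct^2mb},\\
\E\big[(1-\hat b/b)G\one_E\big]&\le C(mb)^{-1/2}e^{-ct^2mb}\,G .
\end{align*}
The sum is at most $C/(t\lambda)+CG\Phi(b)$, where
\[
\Phi(u):=\big(t+(mu)^{-1/2}\big)e^{-ct^2mu},\qquad\int_0^\infty\Phi=\frac{C}{tm}.
\]
The set $\{b>0\}$ lies in $\Omega$. So \eqref{eq:ratebound} and Lemma~\ref{lem:cones} yield $\E e_{n,h}\le t+C/(t\lambda)\le C\lambda^{-1/2}$.

\emph{Lower bound.} Choose disjoint open cubes $P_0,\dots,P_J\subset Q_0$ of side $4h$, where $J+1=\lfloor\ell_0/(4h)\rfloor^N$. For $j\ge1$, let $L_j$ be the segment of length $h$ parallel to $e_1$ and centered in $P_j$. Let $\alpha$ equal $(4J)^{-1}\mathcal H^1$ on each $L_j$, and put the remaining mass at the center of $P_0$. Let $\mu$ equal $e_1\alpha$ on the segments and zero elsewhere. Then $\|\mu\|_{\DM}=h/4+1/2\le1$, and $q:=\alpha(L_j)=h/(4J)$ is comparable to $h^{N+1}$.

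Take $\phi_j\in C_c^\infty(P_j)$ with $|\phi_j|\le1$ and $\nabla\phi_j=e_1/(2h)$ on the $h$-neighborhood of $L_j$. Within $P_j$, both $v=\rho_h*\mu$ and any admissible $w$ vanish outside this neighborhood. Hence
\[
|\dv(w-v)|(P_j)\ge\int\nabla\phi_j\cdot(v-w)\dd x\ge\frac{q-\hat\alpha_n(L_j)}{2h}.
\]
The variable $\xi=nq-n\hat\alpha_n(L_j)$ is a centered binomial, with variance $s=nq(1-q)$ and fourth moment at most $s+3s^2$. H\"older's inequality gives
\[
2\,\E\xi_+=\E|\xi|\ge\frac{s^{3/2}}{(s+3s^2)^{1/2}}\ge\tfrac12\min\{s,\sqrt s\}.
\]
Summing over $j$, we conclude that
\[
\E e_{n,h}(\alpha)\ge\frac{cJ}{nh}\min\{nq,\sqrt{nq}\}\ge c\min\{1,\lambda^{-1/2}\}.\qedhere
\]
\end{proof}

\subsection{Smaller bandwidths}

Theorem~\ref{thm:lower} uses a density that is not Lipschitz, and bounds that vanish away from the sample. If either feature is removed, the exponent $N$ suffices up to a logarithm.

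\begin{theorem}\label{thm:small}
Let $\alpha\in\Pc$, and suppose that $nh_n^N/\log n\to\infty$. Choose $\theta_n\to0$ with $\theta_nnh_n^N/\log n\to\infty$. Then the following hold almost surely.
\begin{itemize}
\item[(i)] Every $\mu\in\Kp(\alpha)$ has a recovery sequence for the bounds $\alpha_n+\theta_n\Leb$ on $\Omega$.
\item[(ii)] If $\alpha=a\Leb$ with $a$ Lipschitz on $\R^N$, every $\mu\in\Kp(\alpha)$ has a recovery sequence for the bounds $\alpha_n$, and it converges in norm.
\end{itemize}
\end{theorem}

\begin{proof}
Fix $t$, and write $h=h_n$. Take a $\delta h$-net of $\Omega$ with at most $Ch^{-N}\le Cn$ points. At a net point, the event $\kappa_h*\hat\alpha_n+\theta_n<(1-t)\kappa_h*\alpha$ requires $\kappa_h*\alpha\ge\theta_n$. By \eqref{eq:pointwise}, it has probability at most $n^{-3}$ for large $n$. The Borel--Cantelli lemma and \eqref{eq:kernels} show that, almost surely, for all large $n$,
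\begin{equation}\label{eq:floor}
\rho_h*\hat\alpha_n+\theta_n\ge\sigma_h*\alpha\quad\text{in }\Omega .
\end{equation}
Thus $\sigma_h*\mu$ is admissible in (i). We conclude by letting $t\to0$ slowly through $\frac14,\frac15,\dots$, as in Theorem~\ref{thm:det}.

For (ii), let $L=\mathrm{Lip}(a)$ and $\chi_s=\min\{1,(a/s-1)_+\}$. The field $\mu$ is a bounded function with $|\mu|\le a$. Hence
\[
\dv(\chi_s\mu)=\chi_s\dv\mu+\nabla\chi_s\cdot\mu,\qquad|\nabla\chi_s\cdot\mu|\le2L\one_{\{s<a<2s\}}\quad\text{a.e.}
\]
As $s\to0$, we have $\chi_s\mu\to\mu$ in $L^1$, and the divergences converge in $L^p$. Their limit is necessarily $\dv\mu$.

Put $\bar\sigma=\int\sigma$ and $s_n^2=Lh_n+\theta_n$. By \eqref{eq:floor}, the density of $\alpha_n$ is at least $\bar\sigma a-s_n^2$, and so at least $(\bar\sigma-s_n)a$ on $\{a\ge s_n\}$. Therefore $(\bar\sigma-s_n)\chi_{s_n}\mu\in\Kp(\alpha_n)$ for large $n$. Letting $t\to0$ slowly completes the proof.
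\end{proof}

\subsection{Boundary conditions}

If $\alpha$ reaches $\partial\Omega$, the condition \eqref{eq:bc} becomes active. Sufficiency persists if the sample is first moved away from $\Gamma$ and across $\Sigma$. We assume that there are invertible affine maps $T_h$, converging to the identity as $h\to0$, such that for small $h$
\begin{equation}\label{eq:shift}
\dist(T_h\overline\Omega,\Gamma)>h,\qquad\dist(T_h\Sigma,\overline\Omega)>h .
\end{equation}
Distances to the empty set are infinite. If $\Omega$ is convex and $\Gamma$ is $\emptyset$ or $\partial\Omega$, dilations about an interior point will do. If $\Omega$ is a box and $\Gamma$ is a union of closed faces, one moves the faces in $\Gamma$ inward by $2h$ and the others outward by $2h$.

\begin{theorem}\label{thm:boundary}
Assume \eqref{eq:shift} and $\lambda_n\to\infty$. Let $\alpha$ be any probability measure on $\Omega$, and let $\alpha_n$ be the restriction to $\Omega$ of $\rho_{h_n}*(T_{h_n})_\#\hat\alpha_n$. Then, almost surely, $\alpha_n\to\alpha$ narrowly and every $\mu\in\Kp(\alpha)$ has a recovery sequence.
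\end{theorem}

\begin{proof}
The unrestricted measures converge narrowly to $\alpha$ in $\R^N$, and $\alpha(\partial\Omega)=0$. This gives the first claim.

Write $h=h_n$ and $T=T_h$, and let $A$ be the linear part of $T$. The measure $\mu^n:=\|A\|^{-1}T_\#(A\mu)$ satisfies $|\mu^n|\le\pi_n:=T_\#\alpha$. Apply Lemmas~\ref{lem:cutoff} and~\ref{lem:deficit} to $\pi_n$, with $t\to0$ slowly. We obtain Lipschitz fields $w_n$ with $|w_n|\le\alpha_n$ in $\Omega$. The difference between $w_n$ and $v_n:=\sigma_h*\mu^n$ tends to zero in $L^p$, together with its divergence. Also $v_n\to\mu$ strictly in $\Omega$.

For $x\in\Omega$, the function $y\mapsto\sigma_h(x-Ty)$ vanishes near $\Sigma$ by \eqref{eq:shift}. Testing \eqref{eq:bc} with it gives
\[
\dv v_n=\|A\|^{-1}\sigma_h*T_\#(\dv\mu)\quad\text{in }\Omega ,
\]
and this converges to $\dv\mu$ in $L^p(\Omega)$.

It remains to check \eqref{eq:bc} for $w_n$, which vanishes near $\overline\Gamma$ by \eqref{eq:shift}. If $\phi$ is a test function and $s>0$, then $\mathrm{sign}(\phi)(|\phi|-s)_+w_n$ is Lipschitz with compact support in $\Omega$. So its divergence has integral zero. Letting $s\to0$ gives \eqref{eq:bc}.
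\end{proof}

\section{Application to Optimization Problems}\label{sec:opt}

Let $1<p<\infty$, let $f\in L^p(\Omega)$, and let $\beta\ge0$ be bounded and continuous. The problem studied in \cite{CR}, which originates in \cite{AARV}, is
\begin{equation}\tag{$\mathbb P(\alpha)$}
\min_{\mu\in\Kp(\alpha)}\ \mathcal J(\mu):=\frac1p\int_\Omega|\dv\mu-f|^p\dd x+\int_\Omega\beta\dd|\mu| .
\end{equation}
It has solutions by \cite[Theorem 5.1]{CR}. By strict convexity, they all have the same divergence. Lemma~\ref{lem:forward} shows that $\min\mathbb P(\alpha_n)$ is a lower semicontinuous, hence measurable, function of the sample. The next statement follows the argument of \cite[Theorem 5.2]{CR}.

\begin{proposition}\label{prop:stable}
Suppose that $\alpha_n\to\alpha$ narrowly and that every element of $\Kp(\alpha)$ has a recovery sequence. Then $\min\mathbb P(\alpha_n)\to\min\mathbb P(\alpha)$. Any sequence of solutions $\mu_n$ of $\mathbb P(\alpha_n)$ has a subsequence converging narrowly to a solution $\mu^*$ of $\mathbb P(\alpha)$, and $\dv\mu_n\to\dv\mu^*$ strongly in $L^p(\Omega)$.
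\end{proposition}

\begin{proof}
Since $\mathcal J(\mu_n)\le\mathcal J(0)$, the divergences are bounded in $L^p$. By Lemma~\ref{lem:forward}, every subsequence has a further subsequence with a limit $\mu^*\in\Kp(\alpha)$. Both terms of $\mathcal J$ are lower semicontinuous for this convergence, and both are continuous along recovery sequences. If $w_n$ recovers a solution $w$ of $\mathbb P(\alpha)$, then
\[
\mathcal J(w)\le\mathcal J(\mu^*)\le\liminf\mathcal J(\mu_n)\le\limsup\mathcal J(\mu_n)\le\lim\mathcal J(w_n)=\mathcal J(w).
\]
So $\mu^*$ is a solution, and each of the two terms converges. In particular $\|\dv\mu_n-f\|_{L^p}\to\|\dv\mu^*-f\|_{L^p}$, and uniform convexity gives strong convergence. As the limiting value and divergence are unique, they are approached by the whole sequence.
\end{proof}

The proposition applies in the settings of Theorems~\ref{thm:upper}, \ref{thm:small} and~\ref{thm:boundary}. We can now state the main result.

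\begin{theorem}\label{thm:main}
Let $N\ge2$, $1<p<\infty$ and $h_n\to0$, and let $\alpha_n$ be given by \eqref{eq:kde} with $\rho$ as in Section~\ref{sec:prelim}. The following are equivalent.
\begin{itemize}
\item[(a)] $nh_n^{N+1}\to\infty$.
\item[(b)] For every $\alpha\in\Pc$, almost surely every $\mu\in\Kp(\alpha)$ has a recovery sequence.
\item[(c)] For every $\alpha\in\Pc$, almost surely the conclusions of Proposition~\ref{prop:stable} hold for all $f$ and $\beta$.
\item[(d)] For $\beta=0$, every $f\in L^\infty(\Omega)$, and every $\alpha\in\Pc$ with density in $\bigcap_{s<1}C^{0,s}(\R^N)$, we have $\min\mathbb P(\alpha_n)\to\min\mathbb P(\alpha)$ in probability.
\end{itemize}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:upper} gives (a)$\Rightarrow$(b), Proposition~\ref{prop:stable} gives (b)$\Rightarrow$(c), and (c)$\Rightarrow$(d) is immediate.

If (a) fails, then $\lambda_n$ has a finite limit along a subsequence. Take $\alpha$ from Proposition~\ref{prop:tree}, and let $f$ equal $c_0$ on one half of $Q_0$, $-c_0$ on the other half, and zero elsewhere. For $\beta=0$, the field $\mu_f$ shows that $\min\mathbb P(\alpha)=0$. By Theorem~\ref{thm:lower}, almost surely $\liminf\min\mathbb P(\alpha_n)\ge c/p>0$ along the subsequence. Thus (d) fails.
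\end{proof}

\begin{remark}
Let $h_n=n^{-\gamma}$ with $1/(N+1)\le\gamma<1/N$, and let $\rho$ be smooth. For the H\"older density just used, the bounds $\alpha_n$ are smooth and converge to $\alpha$ in norm almost surely, by \cite{Devroye}. Yet, almost surely, the optimal values do not converge to $\min\mathbb P(\alpha)$. If $\gamma>1/(N+1)$, their lower limit is at least $(1-\eta)\mathcal J(0)$, where $\eta$ can be prescribed as small as we like, although $\min\mathbb P(\alpha)=0$. So the hypotheses of \cite[Theorems 4.13 and 5.2]{CR} cannot be reduced to norm convergence, even for the standard kernel estimates of a H\"older density.
\end{remark}

\section{Conclusion}

For kernel estimates of an arbitrary compactly supported bound in dimension $N\ge2$, and for $1<p<\infty$, the recovery and stability results of \cite{CR} extend exactly as far as $nh_n^{N+1}\to\infty$. The obstruction is a tree, and it affects every approximation supported within distance $h_n$ of the sample.

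Three finer points are not settled here. For strict convergence of measure-valued divergences, we prove recovery when $\lambda_n\to\infty$ and failure when $\liminf\lambda_n=0$, but do not decide the remaining cases. We do not know whether the logarithm in Theorem~\ref{thm:small} can be removed. Finally, bounds that reach the boundary are treated only under the assumption \eqref{eq:shift}.

\end{document}
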